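# FINITE TERMINATION OF THE MITCHELL–DEM'YANOV–MALOZEMOV METHOD ON A REGULAR SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Mitchell, Dem'yanov and Malozemov (pairwise Frank–Wolfe with exact line search) approximates the point of a polyhedron closest to the origin. We determine when it reaches this point exactly if the polyhedron is a regular simplex and the method starts at the nearest vertex. Let $r$ be the number of vertices of the smallest face containing the solution. For almost every position of the origin, the method terminates if and only if $r$ is a power of two. For such $r$, and a solution uniformly distributed on the face, the expected number of steps lies between $\frac12 r\log_2 r$ and $O(r\log^2 r)$. If the odd part of $r$ is at least five, the sequence of selected vertices never becomes periodic, for almost all positions in a nonempty open set.

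**1.** Let $L$ be the convex hull of a set $H=\{z_i\}_{i=1}^s$ in Euclidean space, and let $z^*$ be the point of $L$ of least norm. For a vector of weights $A=(\alpha_1,\dots,\alpha_s)$ we write $z(A)=\sum\alpha_iz_i$.

The method of [1] generates points $v_k=z(A_k)$ whose weights are nonnegative and sum to one. At step $k$ it selects an index $i_k'$ maximizing $(z_i,v_k)$ among the indices of positive weight, and an index $i_k''$ minimizing $(z_i,v_k)$ among all indices. With

$$\Delta_k=(z_{i_k'}-z_{i_k''},v_k),$$

it transfers the weight $\min\{\alpha^{(k)}_{i_k'},\ \Delta_k/\|z_{i_k'}-z_{i_k''}\|^2\}$ from $i_k'$ to $i_k''$. We call the pair $(i_k',i_k'')$ the *pivot*. Ties may be broken in any way.

By [1, Theorems 2 and 3], $v_k\to z^*$, and $v_k=z^*$ precisely when $\Delta_k=0$. Let $T\le\infty$ be the first $k$ for which this happens. From then on the sequence is constant.

We ask whether $T<\infty$ is only an accident of special data, or whether it can be the rule. We treat the regular simplex, that is, Euclidean projection onto the probability simplex. With the start at the nearest vertex, termination turns out to be the rule exactly when the optimal face has $1,2,4,8,\dots$ vertices (Theorem 1). For a uniformly distributed solution it then takes a nearly linear number of steps on average (Theorem 2). The other faces are the subject of Theorem 3.

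**2.** From now on, $H$ is the vertex set of a regular simplex, scaled so that $\|z_i-z_j\|^2=2$ for $i\ne j$. Let $z(Y)$, where $Y=(y_1,\dots,y_s)$ and $\sum y_i=1$, be the projection of the origin onto the affine hull of $H$. "Almost every position of the origin" refers to Lebesgue measure on the hyperplane of vectors $Y$.

If $\sum\beta_i=0$, then $\|\sum\beta_iz_i\|^2=\sum\beta_i^2$. Consequently,

$$(z_i-z_j,z(A))=(\alpha_i-y_i)-(\alpha_j-y_j).\tag{1}$$

Choose $\theta$ so that the numbers $\alpha_i^*=\max\{y_i-\theta,0\}$ sum to one. By (1) and the criterion quoted in §1, $z^*=z(A^*)$. We set

$$I^*=\{i\mid\alpha_i^*>0\},\qquad r=|I^*|,\qquad x^{(k)}=(\alpha_i^{(k)}-\alpha_i^*)_{i\in I^*}.$$

The points $z_i$, $i\in I^*$, span the *optimal face*.

A vector of weights $A$ will be called *admissible* if it vanishes outside $I^*$ and

$$\alpha_i^*\ge\max_j(\alpha_j^*-\alpha_j)\quad\text{whenever }\alpha_i>0.$$

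The vertex nearest the origin is admissible, since it has the largest $y_i$ and hence the largest $\alpha_i^*$. So are all points of the optimal face sufficiently close to $z^*$. If $z^*$ is the centre of that face, then every point of the face is admissible. In §§2–6 the start $A_0$ is assumed admissible.

**Lemma 1.** *Every $A_k$ is admissible, and $\Delta_k=\max_i x_i^{(k)}-\min_i x_i^{(k)}$. The vector $x^{(k+1)}$ is obtained from $x^{(k)}$ by replacing a largest and a smallest coordinate by their mean.*

*Proof.* Let $A_k$ be admissible and $x=x^{(k)}\ne0$. The coordinates of $x$ sum to zero, so $\min x_i<0<\max x_i$. The number $\alpha_i^{(k)}-y_i+\theta$ equals $x_i$ on $I^*$ and is nonnegative elsewhere. An index of $I^*$ with $x_i>0$ has positive weight. By (1), therefore, $i_k'$ and $i_k''$ mark a largest and a smallest coordinate of $x$.

Their mean exceeds $\min x_i\ge-\alpha^*_{i_k'}$. Hence the full amount $\Delta_k/2$ is transferred, and $i_k'$ keeps a positive weight. The only index that can enter the support is $i_k''$, and $\alpha^*_{i_k''}\ge-x_{i_k''}=-\min x_i$. Since the smallest coordinate does not decrease, $A_{k+1}$ is admissible. ∎

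Thus $x^{(k)}=P_kx^{(0)}$, where $P_k$ is a product of $k$ matrices, each averaging two coordinates.

**Lemma 2.** *The sequence $\Delta_k$ is nonincreasing. If an index takes part in steps $j<k$, then $\Delta_k\le\Delta_j/2$. In particular, $\Delta_{k+\lfloor r/2\rfloor}\le\Delta_k/2$.*

*Proof.* The intervals $[\min_i x_i^{(k)},\max_i x_i^{(k)}]$ are nested. A coordinate used at step $j$ is placed at the midpoint of the $j$th interval. At its next use it is an endpoint of the current interval, which therefore lies in one half of the $j$th. Among $\lfloor r/2\rfloor+1$ consecutive steps, some index is used twice. ∎

**3.** The multiset of coordinates of $x^{(k)}$ does not depend on how ties are broken, and so neither does $T$. We may therefore sort the coordinates. Let

$$S=\Big\{x\in\mathbb R^r\ \Big|\ x_1\le\dots\le x_r,\ \sum x_i=0\Big\}.$$

For $x\in S$, let $a_1<\dots<a_\rho$ be the distinct *values* of its coordinates, with multiplicities $p_1,\dots,p_\rho$. We write

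$$\Delta(x)=a_\rho-a_1,\qquad c(x)=(a_1+a_\rho)/2.$$

If $x\ne0$, each of the next $\min\{p_1,p_\rho\}\le r/2$ steps averages $a_1$ with $a_\rho$. These steps form a *round*. We denote its sorted result by $F(x)$, and put $F(0)=0$. A round preserves every common divisor of the multiplicities.

**Lemma 3.** *Suppose that $d$ divides all multiplicities of $x$, and that $\Delta(F^nx)\le\min_i|x_i|$. Then every value of $F^nx$ other than the two extreme ones has multiplicity divisible by $2d$. If $2d$ divides $r$, then it divides all multiplicities of $F^{n+1}x$.*

*Proof.* We may assume that $F^nx\ne0$. Its extreme values have opposite signs, so an intermediate value $a$ satisfies $|a|<\Delta(F^nx)$. Hence $a$ is not a value of $x$. Moreover, $a$ lay strictly between the extremes in all earlier rounds. Its multiplicity is therefore a sum of increments of the form $2\min\{p_1,p_\rho\}$, each divisible by $2d$.

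If $2d$ divides $r$, it follows that $2d$ divides the sum of the two extreme multiplicities of $F^nx$. Both are multiples of $d$, so $2d$ divides their difference as well. The next round leaves this difference at one extreme and adds a multiple of $2d$ at the midpoint. ∎

The relation $\sum p_ja_j=0$ shows that the values of $x$ span a space of dimension at most $\rho-1$ over $\mathbb Q$. We call $x$ *generic* if the dimension equals $\rho-1$.

**Lemma 4.** *If $x\ne0$ is generic, then none of its values equals $0$ or $c(x)$, and $F(x)$ is generic. The vector $F(x)$ has $\rho$ values if $p_1\ne p_\rho$, and $\rho-1$ values otherwise.*

*Proof.* Every rational relation among the values is a multiple of $\sum p_ja_j=0$. This excludes $a_j=0$ and $2a_j=a_1+a_\rho$, and the count of values follows.

If $p_1\neq p_\rho$, one extreme is replaced by $c(x)$ and the rational span is unchanged. If $p_1=p_\rho$, the new values together with $a_1$ span the old space, so the dimension falls by at most one. ∎

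We say that the start is *in general position* if the coordinates of $x^{(0)}$ span a space of dimension $r-1$ over $\mathbb Q$. They are then distinct, and the sorted vector is generic. For each $Y$, almost every admissible point of the optimal face is in general position.

The nearest vertex is in general position whenever $y_1,\dots,y_s$ are linearly independent over $\mathbb Q$. Indeed, let that vertex be $z_1$. Then $x_1^{(0)}-x_i^{(0)}=\sum_{j\ne1}y_j+y_i$ for $i\in I^*\setminus\{1\}$. A rational relation among these $r-1$ numbers, with coefficients $\beta_i$, gives $\beta_i+\sum_j\beta_j=0$ for every $i$. Hence all $\beta_i$ vanish.

**Theorem 1.** *For an admissible start in general position, the method terminates if and only if $r$ is a power of two. In particular, this criterion holds for the start at the nearest vertex and almost every position of the origin.*

*Proof. Sufficiency.* A nonzero generic vector has $\min|x_i|>0$. By Lemma 2, the inequality required in Lemma 3 holds for large $n$. Since genericity persists, Lemma 3 can be applied in turn with $d=1,2,4,\dots,r/2$. We arrive at a vector with one value of multiplicity $r$, which is the zero vector.

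*Necessity.* If $P_Tx^{(0)}=0$, each row of $P_T$ is a rational relation among the coordinates of $x^{(0)}$. Its entries are therefore equal, and since they sum to one, they equal $1/r$. But all entries of $P_T$ are dyadic rationals. ∎

*Remark.* An index used $l$ times has diagonal entry at least $2^{-l}$ in $P_T$. Hence, in general position,

$$T\ge\tfrac12r\log_2r.\tag{2}$$

The necessity in Theorem 1 and the bound (2) hold for any sequence of pairwise averagings, and are due to Shi, Li, Johansson and Johansson [5].

**4.** Theorem 1 gives no upper bound for $T$, because each use of Lemma 3 is delayed when some value is very close to zero. To show that this is unlikely, we need to control the distribution of the iterates after an arbitrarily long history.

Let $x\in S$ be nonzero and have no value equal to $c(x)$. Let $h$ be the number of its values below $c(x)$. All such vectors with the same $p_1,\dots,p_\rho$ and $h$ form a *cell*. A cell is an open convex cone in the $(\rho-1)$-dimensional space of zero-sum vectors that are constant on consecutive blocks of lengths $p_1,\dots,p_\rho$. Measure and density on a cell refer to this space.

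**Lemma 5.** *Let $K$ be a cell with $F(K)\ne\{0\}$. On $K$, the map $F$ agrees with a linear map onto the space belonging to the new multiplicities, and it sends almost every point into a cell. Let $K'$ be a cell that meets $F(K)$.*

(a) *If $p_1\ne p_\rho$, there is a linear isomorphism $\Lambda$ such that $K\cap F^{-1}(K')=\Lambda K'$ and $F(\Lambda x')=x'$ on $K'$. If $p_1>p_\rho$, exactly $h$ cells $K'$ occur, and they have $h'=1,\dots,h$. The case $p_1<p_\rho$ is the mirror image.*

(b) *If $p_1=p_\rho$, there is a linear isomorphism $(x',t)\mapsto\Lambda x'+tw$ that carries $K'\times(0,\infty)$ onto $K\cap F^{-1}(K')$, and $F(\Lambda x'+tw)=x'$ there.*

*Proof.* The multiplicities of $x'=F(x)$ depend only on $K$. If $p_1>p_\rho$, its values are

$$(a_1',\dots,a_\rho')=(a_1,\dots,a_h,c(x),a_{h+1},\dots,a_{\rho-1}).$$

Take any $x'\in S$ with these multiplicities. Its only possible preimage in $K$ is obtained by deleting $a'_{h+1}$ and appending $2a'_{h+1}-a_1'$. This defines $\Lambda$. The result lies in $K$ exactly when $2a'_{h+1}-a_1'>a_\rho'$, that is, when $a'_{h+1}>c(x')$. On a cell, this condition says that $h'\le h$, which proves (a).

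If $p_1=p_\rho$, the values of $x'$ are

$$(a_1',\dots,a_{\rho-1}')=(a_2,\dots,a_h,c(x),a_{h+1},\dots,a_{\rho-1}).$$

The preimages in $K$ of any $x'\in S$ with the new multiplicities are obtained by deleting $a_h'$ and adding the extremes $a_h'\pm R$, where

$$R=\max\{a_h'-a_1',\ a'_{\rho-1}-a_h'\}+t,\qquad t>0.$$

The sign of $a_h'-c(x')$ is constant on $K'$, so the maximum is a linear function there. This proves (b).

In both cases the linear map is onto, and the points not sent into a cell lie in finitely many hyperplanes. ∎

*Remark.* By Lemmas 4 and 5, all vectors sufficiently close to a generic vector in its cell visit the same cells for any prescribed number of rounds. Suppose that the $y_i$ are rationally independent. They are then distinct, and none equals $\theta=-r^{-1}\sum_{j\notin I^*}y_j$. Hence $I^*$ and the nearest vertex are locally constant. Termination from the nearest vertex thus extends to a neighbourhood of such a $Y$, including its rational points.

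We call a finite measure on $S$ *monotone* if it is carried by the cells and the point $0$, and if on each cell $K$ it has a density $f$ with

$$f(x+u)\le f(x)\qquad(x\in K,\ u\in\overline K).\tag{3}$$

**Lemma 6.** *Let $x$ have a monotone distribution. Conditionally on any sequence of cells for $x,Fx,\dots,F^nx$ that has positive probability, $F^nx$ has a monotone distribution.*

*Proof.* Restriction to a cell preserves monotonicity. It remains to consider the image under $F$ of a density $f$ on one cell $K$, where we may assume $F(K)\ne\{0\}$. By Lemma 5, the image is carried by cells. Its density on a cell $K'$ meeting $F(K)$ is a constant multiple of

$$f(\Lambda x')\qquad\text{or}\qquad\int_0^\infty f(\Lambda x'+tw)\,dt.$$

In both cases $\Lambda\overline{K'}\subset\overline K$, so (3) is inherited. ∎

**5.** In this section $r=2^m$ with $m\ge1$.

**Lemma 7.** *Let $x$ have a monotone distribution on a cell $K$, and let $N=r(5m+6)/2$. With probability at least $7/8$, the vector obtained from $x$ after $N$ steps has $\Delta\le\min_i|x_i|$.*

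*Proof.* The values of $x$ and the point $c=c(x)$ divide $[a_1,a_\rho]$ into gaps. Denote the length of a gap to the left of $c$ by $\lambda_p$, where $p$ is the number of coordinates at or below its left end. Denote the length of a gap to the right of $c$ by $\mu_q$, where $q$ is the number of coordinates at or above its right end. The labels that occur depend only on $K$. Each family has fewer than $r$ members and has sum $\Delta(x)/2$. Put

$$\sigma=\max_{p\ne q}\min\{\lambda_p,\mu_q\},$$

with $\sigma=0$ if there is no such pair. We shall compare both sides of the required inequality with $\sigma$.

First, we show that $\Delta\le4r\sigma$ after $r/2$ steps. Only the case $\Delta(x)>4r\sigma$ needs proof. In this case the longest left gap $\lambda_p$ and the longest right gap $\mu_q$ both exceed $\sigma$. Therefore $p=q\le r/2$, and every other gap is at most $\sigma$.

It follows that the $p$ lowest coordinates lie within $r\sigma$ of $a_1$, the $p$ highest lie within $r\sigma$ of $a_\rho$, and the rest lie within $r\sigma$ of $c$. These three ranges are disjoint, and the mean of a low and a high coordinate falls in the middle one. The next $p$ steps thus pair the low coordinates with the high ones, after which $\Delta\le2r\sigma$.

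Applying Lemma 2 a further $5m+5$ times, we find that after $N$ steps

$$\Delta\le\frac{\sigma}{8r^4}.\tag{4}$$

Next, fix labels $p\ne q$ and an index $i$. Take the vector with $-1$ in the first $p$ places, $1$ in the last $q$ places and $0$ elsewhere. Subtract $(q-p)/r$ from each coordinate, and call the result $u$. Since $0<|q-p|<r$, we have $|u_i|\ge1/r$.

Adding $tu$ to $x$ increases $\lambda_p$ and $\mu_q$ by $t$ and leaves the other gaps unchanged. The cell is defined by the positivity of all gaps. Hence $u\in\overline K$, and $K$ is a union of half-lines parallel to $u$, each parametrized by

$$t=\min\{\lambda_p,\mu_q\}\in(0,\infty).$$

On such a half-line the density is nonincreasing by (3), and $x_i=u_i(t-t_0)$ for some real $t_0$.

Let $\eta=1/(8r^3)$. The inequality $|x_i|<\eta t/r$ forces $t_0>0$ and

$$\frac{t_0}{1+\eta}<t<\frac{t_0}{1-\eta}.$$

A nonincreasing density on $(0,\infty)$ gives this interval at most the fraction $1-(1-\eta)/(1+\eta)\le2\eta$ of its mass. We integrate over the half-lines and sum over the triples $(p,q,i)$. There are at most $r^3/2$ of them, since $p+q\le r$. This gives

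$$\Pr\Big(\min_i|x_i|<\frac{\sigma}{8r^4}\Big)\le\frac18.$$

Together with (4), this proves the lemma. ∎

**Theorem 2.** *Fix a face of the regular simplex with $r=2^m\ge2$ vertices. Suppose that either*

(i) *$z^*$ is the centre of this face and $v_0$ is uniformly distributed on the face, or*

(ii) *$z^*$ is uniformly distributed on this face and $v_0$ is the vertex nearest the origin.*

*Then, for $j=0,1,2,\dots$,*

$$\Pr\Big(T>\tfrac12jr(5m+8)\Big)\le2r^5\,4^{-j},\tag{5}$$

*and*

$$\tfrac12rm\le\mathbb E\,T\le\tfrac14r(5m+8)^2.\tag{6}$$

*Proof.* Suppose first that the sorted initial vector has a monotone distribution. We divide the run into stages. A stage consists of as many rounds as are needed to complete at least $N$ steps, followed by one more round. It stops early if the zero vector is reached. A stage has at most $\ell=N+r=r(5m+8)/2$ steps.

Call a stage successful if it ends at zero, or if it increases the largest power of two dividing all multiplicities. After $m$ successes the method has terminated.

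The cells visited so far determine the lengths of the rounds, the ends of the stages and the outcomes of the completed stages. By Lemmas 6, 7 and 3, the next stage fails with conditional probability at most $1/8$. Hence any $l$ prescribed stages all fail with probability at most $8^{-l}$.

If $j\ge m$ and $T>j\ell$, some $j-m$ of the first $j$ stages have failed. Therefore

$$\Pr(T>j\ell)\le2^j8^{m-j}=r^34^{-j}.\tag{7}$$

For $j<m$ this bound is trivial.

In case (i), the sorted initial vector is uniform on $\{x\in S\mid x_1\ge-1/r\}$. This distribution is monotone, because $u_1\le0$ for all $u\in S$. Thus (5) follows from (7).

In case (ii), we number the vertices of the face $1,\dots,r$ and, by symmetry, condition on $\alpha_r^*$ being the largest weight. The sorted initial vector is then uniform on a subset of

$$D_0=\{x\in S\mid x_{r-1}<0,\ x_r<1\}$$

of relative volume $1/r$. Introduce

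$$W=\sum_{i<r}(x_{r-1}-x_i),\qquad\Gamma=x_r-x_{r-1},\qquad D=\{x\in S\mid W\le1,\ \Gamma\le2\}.$$

The forms $W$ and $\Gamma$ are linear and nonnegative on $S$, so the uniform distribution on $D$ is monotone.

Since $rx_{r-1}=W-\Gamma$, the set $D_0$ is described by $W<\Gamma<(r-W)/(r-1)$. It is contained in $D$, and for $W<1$ its section in $\Gamma$ has length at least $1-W$. In the coordinates $x_{i+1}-x_i$, $i\le r-2$, the condition $W\le1$ defines a simplex on which $1-W$ has mean $1/(r-1)$. Hence $\operatorname{vol}D\le2r\operatorname{vol}D_0$. The initial distribution is therefore at most $2r^2$ times a monotone probability distribution, and (7) gives (5).

Finally,

$$\mathbb E\,T\le\ell\sum_{j\ge0}\min\{1,2^{5m+1}4^{-j}\}\le\ell\Big(\frac{5m+2}{2}+\frac43\Big),$$

which gives the upper bound in (6). The lower bound follows from (2), since the start is almost surely in general position. ∎

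We have not closed the gap of order $\log r$ in (6).

**6.** Now let $r=db$, where $d$ is a power of two and $b\ge3$ is odd. We start at the nearest vertex and take $y_1,\dots,y_s$ rationally independent, so that the run is infinite. By Lemma 4, the number of values at the end of a round is nonincreasing. We denote its limit by $\rho_\infty$.

The next lemma is valid for every admissible start.

**Lemma 8.** *There are integers $g_k\ge0$ such that $2^{g_k}P_k$ is an integer matrix and $2^{g_k}\Delta_k\le2\Delta_0$.*

*Proof.* Give each index the initial depth $0$. At step $k$, give both participating indices the depth $e_k$, equal to one plus the larger of their previous depths. The row belonging to an index of depth $e$ has entries in $2^{-e}\mathbb Z$.

Either $e_k=1$, or $e_k=e_j+1$ for an earlier step $j$ sharing an index with step $k$. In the second case $\Delta_k\le\Delta_j/2$ by Lemma 2. Induction gives $2^{e_k}\Delta_k\le2\Delta_0$. We take $g_0=0$ and $g_k=\max_{j<k}e_j$. ∎

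**Theorem 3.** *Under the assumptions of this section, $2\le\rho_\infty\le(b+1)/2$, and the following hold.*

(i) *If $\rho_\infty=2$, then eventually each round halves $\Delta_k$ exactly and changes the multiplicities $p<r-p$ into $2p$ and $r-2p$. If ties go to the least index, the pivot sequence is eventually periodic.*

(ii) *Each prescribed infinite pivot sequence can occur only for a null set of $Y$ with $\rho_\infty\ge3$. Hence, for almost every such $Y$, no way of breaking ties makes the pivot sequence eventually periodic.*

(iii) *For each such $r\le s$, we have $\rho_\infty=(b+1)/2$ for all rationally independent $Y$ in a nonempty open set on which the optimal face has $r$ vertices.*

*Proof.* Theorem 1 gives $\rho_\infty\ge2$. By repeated use of Lemma 3, eventually all multiplicities are divisible by $d$, and the intermediate ones by $2d$. The two extreme multiplicities then have as their sum an odd multiple of $d$, which is at least $3d$. Thus $r\ge2d(\rho_\infty-2)+3d$, as required.

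(i) The first assertion is the definition of a round. Up to a positive factor, there are only finitely many zero-sum vectors with two values. This gives the second assertion.

(ii) Let $V$ be the space of unsorted zero-sum vectors, with norm $\Delta(x)=\max x_i-\min x_i$. On each of finitely many regions, $Y\mapsto x^{(0)}$ agrees with an affine map onto $V$. It is therefore enough to prove the assertion for $x^{(0)}\in V$.

Fix a pivot sequence, and with it the matrices $P_k$. The initial vectors for which every pivot marks a largest and a smallest coordinate form a convex cone $C$. On $C$, each function $\Delta(P_kx)$ is linear. The boundary of $C$ is null, so it suffices to exclude an interior point $x$ in general position with $\rho_\infty\ge3$.

For such an $x$, all sufficiently small $u\in V$ and all $k$,

$$\Delta(P_ku)\le\tfrac12\Delta(P_k(x+u))+\tfrac12\Delta(P_k(x-u))=\Delta(P_kx).$$

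By Lemma 8, the maps $2^{g_k}P_k|_V$ are uniformly bounded and send the lattice $V\cap\mathbb Z^r$ into itself. Only finitely many of them are distinct. Hence there are ends of rounds $k<l$, after the number of values has become constant, such that $P_l=\kappa P_k$ on $V$ with $\kappa>0$.

Let $K_0,K_1,\dots,K_n=K_0$ be the cells visited from time $k$ to time $l$. Let $\Lambda_j$ be the isomorphisms of Lemma 5(a), so that $\Lambda_jK_j\subset K_{j-1}$. The points near $x$ visit the same cells, and by Lemma 5 their sorted images at time $k$ fill an open subset of $K_0$. On that subset, $F^n$ is multiplication by $\kappa$. Thus $\Lambda_1\cdots\Lambda_n$ is multiplication by $\kappa^{-1}$, and

$$K_0=\Lambda_1\cdots\Lambda_nK_n\subset\dots\subset\Lambda_1K_1\subset K_0.$$

All these inclusions are equalities, so $F(K_{j-1})=K_j$ for every $j$.

By the count of cells in Lemma 5(a), in each $K_j$ the extreme of larger multiplicity is the only value on its side of the midpoint. By symmetry, let $p_1>p_\rho$ and $h=1$ in $K_0$. Then $h=1$ in $K_1$ also. Since $\rho\ge3$, the upper extreme in $K_1$ is not alone on its side, so again $p_1>p_\rho$. Continuing, we find that $p_1$ decreases at every round of the cycle. This contradicts $K_n=K_0$.

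The second assertion follows because there are only countably many eventually periodic pivot sequences.

(iii) For a generic vector, a round turns the multiplicities $(2d,\dots,2d,d)$ into $(d,2d,\dots,2d)$, and conversely. Both patterns have $(b+1)/2$ values. We take a vector in a cell with the first pattern and construct its predecessors. The proof of Lemma 5 supplies two ways of finding a preimage that lies in a cell.

- A value of multiplicity $2p$ may be *split* into two new extremes of multiplicity $p$, symmetric about it.
- A value $a<c(x)$ of multiplicity $2p$ may be *shifted*. It is deleted, $p$ is added to the multiplicity of the largest value $a_\rho$, and a new smallest value $2a-a_\rho$ of multiplicity $p$ is introduced.

If $d\ge2$, split until all multiplicities equal $2$. If $d=1$, shift the smallest value. In both cases all multiplicities are now $1$ or $2$, the largest value is double, and all simple values are negative.

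Split the largest value. Every remaining double value then lies below the midpoint. If there is one, shift it. This restores the preceding situation with one double value fewer. The process ends with a vector $x\in S$ having $r$ distinct coordinates, all negative except $x_r$.

For small $\varepsilon>0$, put $\alpha_i^*=-\varepsilon x_i$ for $i<r$ and $\alpha_r^*=1-\varepsilon x_r$. Choose a corresponding $Y$ with $y_i<\theta$ for $i>r$. The nearest vertex is $z_r$, and $x^{(0)}=\varepsilon x$. All nearby $Y$ lead through the same cells to the required pattern. ∎

Thus, from the nearest vertex and with ties going to the least index, the odd part of $r$ separates three cases. If it is $1$, almost every run is finite. If it is $3$, almost every pivot sequence is eventually periodic. If it is at least $5$, almost every $Y$ in some nonempty open set gives a pivot sequence that never becomes periodic.

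*Remark.* For rational $Y$, Lemma 8 shows that the vectors $2^{g_k}x^{(k)}$ range over a finite set. With the same rule for ties, every such run is finite or has an eventually periodic pivot sequence.

**7.** Neither hypothesis of Theorem 1 can be omitted. Let $r=s=8$, so that $Y=A^*$. A round takes the multiset

$$\{t,t,t,t,0,0,-2t,-2t\},\qquad t\ne0,\tag{8}$$

to one of the same form with $-t/2$ in place of $t$. An admissible iterate of this form therefore never reaches zero. For $A^*=(30,20,15,12,9,7,5,2)/100$, the run from the nearest vertex has the form (8) after nine steps. So general position is needed.

Without admissibility, termination can fail on an open set. Take $\varepsilon=10^{-4}$, $\alpha_1^*=9\varepsilon$, the other $\alpha_i^*$ equal to one another, and

$$x^{(0)}=\varepsilon\,(260,355,379,406,-140,-245,-421,-594).$$

In units of $\varepsilon$, four steps produce the double values $-94,-21,55,60$. In one of the next two steps the first vertex loses all its weight, and the coordinates become

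$$c-\xi,\ u,\ u,\ c,\ c,\ c+\xi,\ w,\ w,\qquad(c,\xi,u,w)=(-17,8,-21,55).$$

Six more steps give an admissible iterate with the double values $-2,-1,0,3$, and two further steps give (8). The displayed form and the order of the steps persist under small changes of $Y$ and $A_0$. So does the zero value, since it equals $(u+w+2c)/4$, which is the mean of all the coordinates.

The results extend in three directions.

- If $\psi$ is differentiable and strictly convex, pairwise Frank–Wolfe with exact line search for $\sum\psi(\alpha_i-y_i)$ has the same pivots and steps. This covers projection onto the probability simplex in every $\ell_p$ norm, $1<p<\infty$.
- Let $H$ be any finite set with $z^*\ne0$. Suppose that its points on the hyperplane $(z,z^*)=(z^*,z^*)$ of [1, §5] are the vertices of a regular simplex with $z^*$ in its relative interior. A run starting on this face sufficiently near $z^*$ never selects another point, because $\|v_k-z^*\|$ does not increase. Theorem 1 therefore applies to almost every such start.
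- If the points of a terminating instance with an admissible start are moved by at most $\varepsilon$, then from the same weights and after the same number of steps, $\Delta_T=O(\varepsilon)$ as $\varepsilon\to0$. Indeed, by induction, the perturbed run uses pivots allowed in the original instance, with the same supports and with weights differing by $O(\varepsilon)$.

Linear convergence of the method is established in [2] and [3]; see also [4]. Such estimates give a number of steps that grows without bound as the required error tends to zero.

The role of powers of two in pairwise averaging is known when the pairs do not depend on the numbers being averaged. Shi et al. [5] treat schedules fixed in advance, among which the hypercube schedule attains (2). Chatterjee, Diaconis, Sly and Zhang [6] obtain the same criterion for uniformly random pairs. Theorems 1 and 2 add that the greedy rule of [1] finds an exact schedule by itself and, for the two distributions considered, one whose expected length is within a logarithmic factor of the shortest.

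Averaging the two farthest points appears in a question of B. McKay, for which Moulton [7] announced sharp asymptotic bounds on the decay of the diameter. Related greedy rules are used in distributed optimization [8]. We claim no novelty for Lemma 2. The use of cones that map onto unions of cones, with estimates uniform over the past, follows the spirit of Kerckhoff's work on interval exchanges [9].
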